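# Regularity of Collections of Sets with Repetitions: Continuous Selections and Local Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract** A collection of closed sets may remain uniformly regular when some of its sets are listed more than once. This article determines the geometric meaning of this property. We consider finite intersections of finite unions of translates of the sets, with the translations depending continuously on a $k$-dimensional parameter. In a uniformly smooth Banach space, the best constant in a local error bound realized by a continuous selection equals the regularity constant of the collection with $k$ additional copies of its sets. Consequently, if $m$ copies of a closed set in a superreflexive space are uniformly regular at a point, then the set is locally $(m-2)$-connected near that point, and the order $m-2$ is optimal. In arbitrary Banach spaces, we obtain local $(k-1)$-connectedness from $2^k$ copies of each set.

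**Keywords** uniform regularity · transversality · gauge function · normal cone · continuous selection · local connectedness · uniformly smooth space

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 54C65 · 54F35

## 1 Introduction

Since the extremal principle appeared in [1], the arrangement of sets near a common point has been studied by translating the sets and asking whether they still meet. A finite collection is *uniformly regular*, or *transversal*, when small independent translations can be compensated at a linear rate near that point. For closed sets in an Asplund space, this is equivalent to a uniform positive independence of Fréchet normals. See [2–4] for this theory and [5] for recent developments.

Kruger and López [6] extended these notions to infinite collections by examining finite subcollections, whose size they restricted by a *gauge* function $\Phi$. Their Example 4.4 shows that the size matters: three halfplanes can be regular in pairs without being regular together. That example has a topological side. Any union of translates of the three halfplanes is connected, but it can have a triangular hole.

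The definitions in [6] apply to indexed families, so a set may occur several times. The simplest infinite collection consists of one set listed infinitely often, and the gauge then produces a scale of properties of a single set. This leads to the question considered here.

*What does it say about the sets that their regularity survives a given number of repetitions?*

The answer is that each repetition corresponds to one topological dimension. For closed sets in a uniformly smooth Banach space, the following properties are equivalent (Theorems 4.1 and 5.1).

1. The collection remains uniformly regular, with common constants, after any $k$ copies of its sets are added.
2. Finite intersections of finite unions of small translates of the sets have continuous selections over $k$-dimensional parameter spaces, with a uniform linear error bound.
3. The collection is uniformly regular, and small spheres of dimension less than $k$ near the reference point in these intersections can be contracted there within a proportional distance.

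The best constants in the first two properties coincide. If every set is listed infinitely often, the gauge is precisely a bound on *the number of constraints plus the number of parameters* (Theorem 4.2).

The classical selection theorems assume that the values are convex, paraconvex, or uniformly locally connected in the relevant dimensions [7, 8]. The selection theorem for metrically regular mappings in [9] also assumes convexity. Here the individual sets are only assumed closed, and connectedness is a conclusion.

The usual first-order conditions for good local topology restrict convex combinations of arbitrarily many normals. Examples are Rockafellar's criterion for epi-Lipschitz sets [10] and the critical point theory of distance functions [11]. By Carathéodory's theorem, Rockafellar's condition in $\mathbb R^n$ is uniform regularity of $n+1$ copies of the set. Fewer copies allow very different sets: with $n\ge2$ copies, the set can have measure zero (Example 5.2).

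The closest precedent for our dimension count is Morse theory for disjunctive programs [12] and min-type functions [13]. There the data are finitely many smooth functions, and the number of active alternatives contributes to the index of a nondegenerate critical point. We know of no earlier version for arbitrary closed sets, nor of a converse that recovers the regularity constant.

The main construction is primal. We arrange covers of the parameter space so that at most $k$ additional points of the sets are in use at any parameter value. Regularity provides a common correction for these points. Smoothness of the norm then allows us to average the corrections, although the sets are not convex.

The article is organized as follows. Section 2 recalls the definitions and proves three lemmas. Section 3 contains the main estimates for finite collections. Section 4 applies them to arbitrary collections, with and without a gauge. Section 5 treats local connectedness, including a result for arbitrary Banach spaces.

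## 2 Preliminaries

Throughout, $X$ is a real Banach space, $\mathbb B$ is its closed unit ball, and $B_\varepsilon(x):=x+\varepsilon\mathbb B$. We fix a nonempty collection $\mathbf\Omega=\{\Omega_i\}_{i\in I}$ of closed subsets of $X$ and a point $\bar x\in\bigcap_{i\in I}\Omega_i$. The case $|I|=1$ is allowed. The family of nonempty finite subsets of $I$ is denoted $\mathcal J$. The Fréchet normal cone to $\Omega$ at $x\in\Omega$ is
$$N^F_\Omega(x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le0\Big\}.$$

**Definition 2.1** Let $\alpha,\varepsilon>0$. A finite collection $\{\Omega_i\}_{i\in J}$ is *$(\alpha,\varepsilon)$-regular* at $\bar x$ iff
$$\bigcap_{i\in J}(\Omega_i-\omega_i-a_i)\cap\rho\mathbb B\neq\emptyset$$
whenever $\rho\in]0,\varepsilon[$, $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $\|a_i\|<\alpha\rho$ $(i\in J)$.

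A single set has this property for all $\alpha\le1$.

**Definition 2.2** [6] Let $\Phi:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$. The collection $\mathbf\Omega$ is

(UR) *uniformly regular* at $\bar x$ iff all its finite subcollections are $(\alpha,\varepsilon)$-regular with the same $\alpha$ and $\varepsilon$. The supremum of such $\alpha$ is denoted $\hat\theta[\mathbf\Omega](\bar x)$, with $\sup\emptyset:=0$;

(UR$_\Phi$) *uniformly $\Phi$-regular* at $\bar x$ iff there is an $\varepsilon>0$ such that $\{\Omega_i\}_{i\in J}$ is $(\alpha,\varepsilon)$-regular whenever $\alpha\in]0,\varepsilon[$, $J\in\mathcal J$ and $|J|<\Phi(\alpha)$.

We use a strict bound on the translations. This does not affect $\hat\theta$, and makes (UR$_\Phi$) the exact negation of approximate $\Phi$-stationarity in [6, Definition 4.2].

The next statement is the contrapositive of [6, Theorem 3.1(ii)] with $\varepsilon_1=\varepsilon_2=\varepsilon/2$. The case $|J|=1$ follows by adding $X$ as a second set.

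**Theorem 2.1** [6] *Let $X$ be Asplund, $J\in\mathcal J$ and $\alpha,\varepsilon>0$. Suppose that $\|\sum_{i\in J}x_i^*\|\ge\alpha\sum_{i\in J}\|x_i^*\|$ for all $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$. Then $\{\Omega_i\}_{i\in J}$ is $(\alpha,\varepsilon/(2\alpha+2))$-regular at $\bar x$.*

A space is *uniformly smooth* iff its norm is uniformly Fréchet differentiable on the unit sphere. Hilbert spaces and the spaces $L_p$, $1<p<\infty$, are examples. Uniformly smooth spaces are reflexive, hence Asplund. Every superreflexive space, in particular every finite-dimensional one, has an equivalent uniformly smooth norm [14].

**Lemma 2.2** *Let $X$ be uniformly smooth and $\mu>0$. There is a $\tau\in]0,1/2]$ with the following property. If $\|y\|\le s$, $0<h\le\tau s$, and the convex hull of $z_1,\dots,z_n\in h\mathbb B$ contains $0$, then*
$$\min_j\|y+z_j\|\le s+\mu h.$$

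*Proof* Choose $\tau\in]0,1/2]$ such that
$$\|y+z\|\le\|y\|+\langle y^*,z\rangle+\mu\|z\|$$
whenever $y\ne0$ and $\|z\|\le2\tau\|y\|$, where $y^*$ is the derivative of the norm at $y$. If $\|y\|\le s/2$, the assertion follows from the triangle inequality. Otherwise, apply the displayed estimate to a $z_j$ with $\langle y^*,z_j\rangle\le0$. □

The next lemma puts several covers in general position. The forest argument is familiar from tropical convexity [15]. We write $\dim$ for the covering dimension.

**Lemma 2.3** *Let $P$ be a separable metrizable space with $\dim P\le k$. For each $i$ in a nonempty finite set $J$, let $\{U_\nu\}_{\nu\in E_i}$ be an open cover of $P$. Then there are nonempty finite sets $L_i(p)\subset\{\nu\in E_i\mid p\in U_\nu\}$ such that, for every $p\in P$,*
$$\sum_{i\in J}|L_i(p)|\le|J|+k,$$
*and $L_i(q)\subset L_i(p)$ $(i\in J)$ for all $q$ near $p$.*

*Proof* The given covers have a common countable, locally finite open refinement $\{W_n\}$ in which each point belongs to at most $k+1$ sets [16, Section 3.2]. Take a partition of unity $\{\varphi_n\}$ with $\varphi_n=0$ outside $W_n$, and pairwise distinct primes $\pi_{in}$. Let $M_i(p)$ be the set of indices $n$ maximizing $\pi_{in}\varphi_n(p)$. By continuity and local finiteness, $M_i(q)\subset M_i(p)$ for $q$ near $p$.

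Fix $p$. Consider the bipartite graph with parts $J$ and $\{n\mid\varphi_n(p)>0\}$, in which $i$ is joined to the elements of $M_i(p)$. Suppose it has a cycle $i_1,n_1,\dots,i_s,n_s$, and put $n_0:=n_s$. Then
$$\pi_{i_an_{a-1}}\varphi_{n_{a-1}}(p)=\pi_{i_an_a}\varphi_{n_a}(p)\qquad(a=1,\dots,s).$$
Multiplying these equalities and cancelling the values of the $\varphi_n$, we find two disjoint nonempty sets of primes with the same product. This is impossible. The graph is therefore a forest with at most $|J|+k+1$ vertices, so $\sum_i|M_i(p)|\le|J|+k$.

Finally, choose $\nu(i,n)\in E_i$ with $W_n\subset U_{\nu(i,n)}$, and put $L_i(p):=\{\nu(i,n)\mid n\in M_i(p)\}$. □

We also need Peleg's form of the Knaster–Kuratowski–Mazurkiewicz theorem [17]. A point $p$ of a finite product of simplices $\prod_i\Delta^{m_i}$ has barycentric coordinates $p_{il}$, $0\le l\le m_i$.

**Lemma 2.4** *Let $K_{il}$ be closed subsets of $P=\prod_i\Delta^{m_i}$. Suppose that, for each $p\in P$ and each $i$, there is an $l$ with $p_{il}>0$ and $p\in K_{il}$. Then $\bigcap_{i,l}K_{il}\ne\emptyset$.*

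*Proof* The assumption at the vertices shows that all $K_{il}$ are nonempty. By Brouwer's theorem, the map with coordinates
$$\frac{p_{il}+d(p,K_{il})}{1+\sum_jd(p,K_{ij})}$$
has a fixed point $p$. There $p_{il}\sum_jd(p,K_{ij})=d(p,K_{il})$. For each $i$, the index $l$ given by the assumption shows that the sum vanishes. □

## 3 Finite Collections of Sets with Repetitions

Fix $J\in\mathcal J$ and an integer $k\ge0$. A *$k$-extension* of $\{\Omega_i\}_{i\in J}$ is a collection in which $\Omega_i$ is listed $m_i+1$ times, where $m_i\ge0$ and $\sum_{i\in J}m_i\le k$. Its members are indexed by the pairs $(i,l)$, $0\le l\le m_i$.

Given a space $P$ and nonempty finite families $F_i$ $(i\in J)$ of continuous maps $P\to X$, define
$$S(p):=\bigcap_{i\in J}\ \bigcup_{f\in F_i}(\Omega_i-f(p)),\qquad r(p,x):=\max_{i\in J}\ \min_{f\in F_i}d(f(p)+x,\Omega_i).\tag{1}$$
The *residual* $r$ is continuous, is $1$-Lipschitz in $x$, and vanishes exactly when $x\in S(p)$.

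**Definition 3.1** Let $\alpha,\varepsilon>0$. The collection $\{\Omega_i\}_{i\in J}$ satisfies, with constants $(\alpha,\varepsilon)$, the condition of

(UR$_k$) *uniform regularity of order $k$* iff every $k$-extension is $(\alpha,\varepsilon)$-regular at $\bar x$;

(FNUR$_k$) *Fréchet normal uniform regularity of order $k$* iff, for every $k$-extension,
$$\Big\|\sum_{i,l}x_{il}^*\Big\|\ge\alpha\sum_{i,l}\|x_{il}^*\|$$
whenever $x_{il}\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_{il}^*\in N^F_{\Omega_i}(x_{il})$;

(PR$_k$) *$k$-parametric regularity* iff the following holds. For every separable metrizable $P$ with $\dim P\le k$, and all nonempty finite families $F_i$ of continuous maps $P\to B_\varepsilon(\bar x)$ with $r(\cdot,0)\le\alpha\varepsilon$, there is a continuous $v:P\to X$ such that
$$v(p)\in S(p)\quad\text{and}\quad\alpha\|v(p)\|\le r(p,0)\qquad(p\in P).$$

Each condition is preserved when $\alpha$ or $\varepsilon$ is decreased. No bound is imposed on the sizes of the families $F_i$.

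The next theorem compares the three conditions. Its constants depend on neither $J$ nor $k$.

**Theorem 3.1** *Let $J\in\mathcal J$, $k\ge0$ and $\alpha,\varepsilon>0$.*

(i) *If $X$ is uniformly smooth, then* (UR$_k$) *with $(\alpha,\varepsilon)$ implies* (PR$_k$) *with $(\beta,\varepsilon/(\alpha+2))$ for every $\beta\in]0,\alpha[$.*

(ii) (PR$_k$) *with $(\alpha,\varepsilon)$ implies* (FNUR$_k$) *with $(\alpha,\varepsilon/2)$.*

(iii) *If $X$ is Asplund, then* (FNUR$_k$) *with $(\alpha,\varepsilon)$ implies* (UR$_k$) *with $(\alpha,\varepsilon/(2\alpha+2))$.*

*Proof* (i) Put $\delta:=\varepsilon/(\alpha+2)$. Choose $\gamma\in]\beta,\alpha[$, put $\kappa:=\gamma/\alpha$, and choose $\mu>0$ with
$$\mu(1+2/\alpha)<1-\kappa.\tag{2}$$
Take $\tau$ from Lemma 2.2 and $t\in]0,1[$ with $2t/\alpha\le\tau(1-t)$.

Let $P$ and $F_i$ be as in (PR$_k$) with constants $(\beta,\delta)$. The open set $Q:=\{p\mid r(p,0)>0\}$ is separable metrizable, and $\dim Q\le k$.

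*Claim.* Suppose that $u:Q\to\delta\mathbb B$ and $R:Q\to]0,\alpha\delta[$ are continuous and $r(p,u(p))<R(p)$ on $Q$. Then there is a continuous $w:Q\to X$ such that
$$\|w(p)\|\le tR(p)/\alpha,\qquad r(p,u(p)+w(p))<(1-\kappa t)R(p)\qquad(p\in Q).\tag{3}$$

Put $E_i:=\Omega_i\times F_i$, regarding these sets as disjoint for different $i$. For $\nu=(\omega,f)\in E_i$, define
$$y_\nu(p):=\omega-f(p)-u(p),\qquad U_\nu:=\{p\in Q\mid\|y_\nu(p)\|<R(p)\}.$$
For each $i$, the sets $U_\nu$ $(\nu\in E_i)$ form an open cover of $Q$. Take $L_i(p)$ from Lemma 2.3 and put $L(p):=\bigcup_iL_i(p)$.

Fix $p\in Q$ and choose $s_p$ with
$$\max_{\nu\in L(p)}\|y_\nu(p)\|<s_p<R(p).$$
The set $L(p)$ indexes a $k$-extension. For $\nu=(\omega,f)\in L(p)$, we have $\|\omega-\bar x\|\le(\alpha+2)\delta=\varepsilon$. Apply (UR$_k$) at these points $\omega$, with translations $-ty_\nu(p)$ and radius $\rho:=ts_p/\alpha<\varepsilon$. We obtain a vector $v_p$ such that
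$$\|v_p\|\le ts_p/\alpha,\qquad\omega-ty_\nu(p)+v_p\in\Omega_i\quad\big(i\in J,\ \nu=(\omega,f)\in L_i(p)\big).\tag{4}$$

Choose an open neighbourhood $V_p\subset Q$ of $p$ such that every $q\in V_p$ satisfies
$$L(q)\subset L(p),\qquad s_p<R(q),\qquad\|y_\nu(q)-y_\nu(p)\|\le\mu R(q)\quad(\nu\in L(p)).$$
Let $\{\psi_p\}$ be a locally finite partition of unity subordinate to $\{V_p\}$, and put $w:=\sum_p\psi_pv_p$.

Fix $q\in Q$, and call $p$ *active* if $\psi_p(q)>0$. Every active $p$ satisfies $\|v_p\|\le tR(q)/\alpha$, which proves the first inequality in (3). Now fix $i\in J$ and $\nu=(\omega,f)\in L_i(q)$. This $\nu$ belongs to $L_i(p)$ for *every* active $p$. Hence, by (4), every active $p$ gives the estimate
$$\begin{aligned}d\big(f(q)+u(q)+w(q),\Omega_i\big)&\le\|y_\nu(q)-ty_\nu(p)+v_p-w(q)\|\\&\le\|(1-t)y_\nu(q)+(v_p-w(q))\|+t\mu R(q).\end{aligned}$$
The vectors $v_p-w(q)$ with active $p$ have $0$ in their convex hull, and their norms are at most $h:=2tR(q)/\alpha$. Apply Lemma 2.2 with $y:=(1-t)y_\nu(q)$ and $s:=(1-t)R(q)$. Together with (2), it yields
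$$d\big(f(q)+u(q)+w(q),\Omega_i\big)\le\big(1-t+t\mu(1+2/\alpha)\big)R(q)<(1-\kappa t)R(q).$$
Since $i$ was arbitrary, the claim is proved.

Put $u_0:=0$ and $R_n:=(1-\kappa t)^n(\gamma/\beta)\,r(\cdot,0)$ on $Q$. Then $r(\cdot,0)<R_0\le\gamma\delta<\alpha\delta$, and
$$\sum_{n\ge0}\frac{tR_n}{\alpha}=\frac{R_0}{\kappa\alpha}=\frac{r(\cdot,0)}{\beta}\le\delta.$$
The claim can therefore be applied repeatedly. It gives continuous maps $u_n:Q\to\delta\mathbb B$ with $\|u_{n+1}-u_n\|\le tR_n/\alpha$ and $r(p,u_n(p))<R_n(p)$. They converge uniformly to a continuous $v$ such that $r(p,v(p))=0$ and $\beta\|v(p)\|\le r(p,0)$ on $Q$. By the last inequality, setting $v:=0$ outside $Q$ gives the required continuous map on $P$.

(ii) Suppose that (FNUR$_k$) fails with $(\alpha,\varepsilon/2)$. Discard the zero normals, renumber the others, and normalize. We obtain a nonempty $J'\subset J$, integers $m_i\ge0$ $(i\in J')$ with sum at most $k$, points $\omega_{il}\in\Omega_i\cap B_{\varepsilon/2}(\bar x)$, unit vectors $u_{il}^*\in N^F_{\Omega_i}(\omega_{il})$, and positive weights $\lambda_{il}$ with sum $1$ such that
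$$b:=\Big\|\sum_{i,l}\lambda_{il}u_{il}^*\Big\|<\alpha.$$
Choose $c\in]b/\alpha,1[$, $\xi\in]0,c-b/\alpha[$, and unit vectors $e_{il}$ with $\langle u_{il}^*,e_{il}\rangle\ge c$. Choose $H>0$ with
$$c\Big(1+\frac H{k+1}\Big)>\xi+\frac1\alpha.\tag{5}$$
Take $s>0$ so small that $s\le\alpha\varepsilon$, $s(1+H)\le\varepsilon/2$, and, for all $(i,l)$,
$$\langle u_{il}^*,x-\omega_{il}\rangle\le\xi s\quad\text{if }x\in\Omega_i\text{ and }\|x-\omega_{il}\|\le s(1+H+1/\alpha).\tag{6}$$

On $P:=\prod_{i\in J'}\Delta^{m_i}$, define
$$h_{il}(p):=1+H\big(\max_jp_{ij}-p_{il}\big),\qquad f_{il}(p):=\omega_{il}+sh_{il}(p)e_{il}.$$
Put $F_i:=\{f_{i0},\dots,f_{im_i}\}$ for $i\in J'$. For $i\in J\setminus J'$, let $F_i$ consist of the constant map $\bar x$. All these maps take values in $B_\varepsilon(\bar x)$. Since $\min_lh_{il}(p)=1$, we have $r(\cdot,0)\le s$. Thus (PR$_k$) gives a continuous selection $v$ of $S$ with $\|v\|\le s/\alpha$.

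For each $i\in J'$, the closed sets
$$K_{il}:=\{p\in P\mid f_{il}(p)+v(p)\in\Omega_i\}\qquad(0\le l\le m_i)$$
cover $P$. By (6),
$$ch_{il}(p)+s^{-1}\langle u_{il}^*,v(p)\rangle\le\xi\qquad(p\in K_{il}).\tag{7}$$
If $p_{il}=0$, then $h_{il}(p)\ge1+H/(k+1)$, so (5) and (7) show that $p\notin K_{il}$. By Lemma 2.4, some $p$ belongs to all the $K_{il}$. Multiply (7) at this point by $\lambda_{il}$ and sum. Since $h_{il}\ge1$, we get $c\le\xi+b/\alpha$, contrary to the choice of $\xi$.

(iii) Apply Theorem 2.1 to each $k$-extension. □

The next example shows that both the repetitions and the unions are needed.

**Example 3.2** Let $g(z):=z^2/|z|$ on $\mathbb C$, with $g(0):=0$. In $\mathbb C^2$, take $\Omega_1:=\operatorname{gph}g$ and $\Omega_2:=\mathbb C\times\{0\}$. The map $g$ preserves the modulus and doubles the argument, so $d(z,g^{-1}(y))\le|g(z)-y|$ for all $z,y$. Hence the pair is uniformly regular at $0$. However, $p\mapsto\Omega_1\cap(\Omega_2+(0,p))$ has no continuous selection on any circle $|p|=s>0$, since this would give a continuous square root. Thus uniform regularity alone does not suffice for one parameter, even without unions.

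On the other hand, let $\Omega$ be a line in the Euclidean plane. For a single continuously moving translate of $\Omega$, orthogonal projection gives a continuous selection with error bound constant $1$ over any parameter space. Yet two copies of $\Omega$ are not uniformly regular. Thus part (ii) fails if unions are excluded from (1).

## 4 Infinite Collections of Sets with Repetitions

The index set $I$ is now arbitrary. As in [6], we require estimates that hold uniformly over finite subcollections.

### 4.1 Subsystems with a Fixed Number of Repetitions

Let $\hat\theta_k[\mathbf\Omega](\bar x)$ be the supremum of those $\alpha>0$ for which there is an $\varepsilon>0$ such that all finite subcollections satisfy (UR$_k$) with $(\alpha,\varepsilon)$. Define $\hat\eta^F_k[\mathbf\Omega](\bar x)$ and $\hat\zeta_k[\mathbf\Omega](\bar x)$ in the same way from (FNUR$_k$) and (PR$_k$), respectively. These constants are nonincreasing in $k$, and $\hat\theta_0=\hat\theta$.

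**Theorem 4.1** *If $X$ is uniformly smooth, then for every $k\ge0$,*
$$\hat\theta_k[\mathbf\Omega](\bar x)=\hat\zeta_k[\mathbf\Omega](\bar x)=\hat\eta^F_k[\mathbf\Omega](\bar x).$$

*Proof* The constants in Theorem 3.1 do not depend on $J$. Its three parts therefore give $\hat\theta_k\le\hat\zeta_k\le\hat\eta_k^F\le\hat\theta_k$. □

As a first consequence, the translations may depend on the unknown point through $k$ real quantities. This dependence need only be continuous.

**Corollary 4.1.1** *Let $X$ be uniformly smooth and $0<\alpha<\hat\theta_k[\mathbf\Omega](\bar x)$. There is a $\delta>0$ with the following property. For all $J\in\mathcal J$, $\rho\in]0,\delta[$, and continuous maps $g:B_\rho(\bar x)\to[0,1]^k$ and $a_i:[0,1]^k\to\alpha\rho\mathbb B$, there is an $x\in B_\rho(\bar x)$ such that*
$$x+a_i(g(x))\in\Omega_i\qquad(i\in J).$$

*Proof* By Theorem 4.1, all finite subcollections satisfy (PR$_k$) with $(\alpha,\varepsilon)$ for some $\varepsilon>0$. Put $\delta:=\varepsilon/(1+\alpha)$ and $F_i:=\{\bar x+a_i\}$. We obtain a continuous $v:[0,1]^k\to\rho\mathbb B$ with $\bar x+v(p)+a_i(p)\in\Omega_i$. Take a Brouwer fixed point of $p\mapsto g(\bar x+v(p))$ and set $x:=\bar x+v(p)$. □

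### 4.2 Subsystems Restricted by a Gauge

Let $\mathbf\Omega^\infty:=\{\Omega_i\}_{(i,n)\in I\times\mathbb N}$ be the collection in which every set is listed infinitely often.

**Theorem 4.2** *Let $X$ be uniformly smooth and $\Phi$ be any gauge function. The following conditions are equivalent.*

(a) *$\mathbf\Omega^\infty$ is uniformly $\Phi$-regular at $\bar x$.*

(b) *There is a $\delta>0$ such that $\{\Omega_i\}_{i\in J}$ satisfies* (PR$_k$) *with $(\beta,\delta)$ whenever $J\in\mathcal J$, $k\ge0$, $0<\beta<\alpha<\delta$ and*
$$|J|+k<\Phi(\alpha).$$

*Proof* Let (a) hold with $\varepsilon\le1$. If $\alpha<\varepsilon$ and $|J|+k<\Phi(\alpha)$, every $k$-extension of $\{\Omega_i\}_{i\in J}$ is a subcollection of $\mathbf\Omega^\infty$ with fewer than $\Phi(\alpha)$ members. Hence (UR$_k$) holds with $(\alpha,\varepsilon)$. Theorem 3.1(i) gives (b) with $\delta:=\varepsilon/3$.

Let (b) hold with $\delta\le1$, and let $\alpha<\delta$. A subcollection of $\mathbf\Omega^\infty$ with $N<\Phi(\alpha)$ members is a $k$-extension of some $\{\Omega_i\}_{i\in J}$ with $|J|+k=N$. By Theorem 3.1(ii), (FNUR$_k$) holds with $(\beta,\delta/2)$ for all $\beta<\alpha$, and hence with $(\alpha,\delta/2)$. Theorem 3.1(iii) gives (a) with $\varepsilon:=\delta/8$. □

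**Example 4.3** Let $\mathbf\Omega$ consist of the positive cone of $\ell_2$, and let $\bar x=0$. All normals have nonpositive coordinates, so
$$\Big\|\sum_{l=0}^kx_l^*\Big\|^2\ge\sum_{l=0}^k\|x_l^*\|^2\ge\frac1{k+1}\Big(\sum_{l=0}^k\|x_l^*\|\Big)^2.$$
Equality holds for the negatives of distinct coordinate vectors. By Theorem 4.1, $\hat\zeta_k[\mathbf\Omega](0)=(k+1)^{-1/2}$. Thus, for unions of translates of the cone, the optimal factor in the $k$-parametric error bound is $\sqrt{k+1}$. The collection $\mathbf\Omega^\infty$ is uniformly $\Phi$-regular for $\Phi(\alpha)=\alpha^{-2}$, but is not uniformly regular.

## 5 Connectedness of Intersections

We now consider fixed translations. Let $D^j$ be the closed Euclidean $j$-ball.

**Definition 5.1** Let $k\ge1$. The collection $\mathbf\Omega$ has

(LF$_k$) *linear fillings up to dimension $k$* at $\bar x$, with constant $C\ge1$, iff there is a $\delta>0$ with the following property. Let $J\in\mathcal J$, let $A_i\subset B_\delta(\bar x)$ be nonempty finite sets, and put
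$$S:=\bigcap_{i\in J}\ \bigcup_{a\in A_i}(\Omega_i-a).$$
For $\rho\in]0,\delta]$ and $1\le j\le k$, every continuous map $\partial D^j\to S\cap\rho\mathbb B$ extends to a continuous map $D^j\to S\cap C\rho\mathbb B$.

Taking $A_i=\{x\}$ shows that every finite intersection $\bigcap_{i\in J}\Omega_i$ is then *locally $(k-1)$-connected* near $\bar x$. More precisely, spheres of dimension less than $k$ in its part lying in $B_\rho(x)$ contract in its part lying in $B_{C\rho}(x)$.

**Theorem 5.1** *Let $k\ge1$.*

(i) *If $X$ is uniformly smooth, $0<\alpha\le1$ and $\alpha<\hat\theta_k[\mathbf\Omega](\bar x)$, then* (LF$_k$) *holds with $C=1/\alpha$.*

(ii) *In any Banach space,* (LF$_k$) *with constant $C$ implies $\hat\theta_k[\mathbf\Omega](\bar x)\ge C^{-k}\hat\theta[\mathbf\Omega](\bar x)$.*

*Proof* (i) By Theorem 4.1, all finite subcollections satisfy (PR$_k$) with $(\alpha,\varepsilon)$ for some $\varepsilon>0$. Put $\delta:=\alpha\varepsilon/2$. Given a continuous $g:\partial D^j\to S\cap\rho\mathbb B$, define
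$$\varphi(tu):=tg(u)\quad(u\in\partial D^j,\ t\in[0,1]),\qquad F_i:=\{a+\varphi\mid a\in A_i\}.\tag{8}$$
These maps take values in $B_\varepsilon(\bar x)$. Since $g(u)\in S$, we have $r(tu,0)\le(1-t)\rho\le\alpha\varepsilon$. Let $v$ be given by (PR$_k$). Then $\varphi+v$ maps $D^j$ into $S$ and agrees with $g$ on the boundary. Its norm at $tu$ is at most $t\rho+(1-t)\rho/\alpha\le\rho/\alpha$.

(ii) We extend a map face by face, as in topological KKM theory [18]. Suppose that all finite subcollections are $(\alpha,\varepsilon)$-regular, and decrease $\varepsilon$ so that $(1+\alpha)\varepsilon\le\delta$. Consider a $k$-extension of one of them, a radius $\rho\in]0,\varepsilon[$, points $\omega_{il}\in\Omega_i\cap B_\varepsilon(\bar x)$, and translations with $\|a_{il}\|<\alpha\rho_0$, where $\rho_0:=C^{-k}\rho$. Put $T_{il}:=\Omega_i-\omega_{il}-a_{il}$, and note that $\omega_{il}+a_{il}\in B_\delta(\bar x)$.

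A face $\sigma$ of $P:=\prod_i\Delta^{m_i}$ is determined by nonempty sets $\sigma_i\subset\{0,\dots,m_i\}$. The sets
$$S_\sigma:=\bigcap_i\bigcup_{l\in\sigma_i}T_{il}$$
increase with $\sigma$. For each vertex $\sigma$, regularity provides a point of $S_\sigma\cap\rho_0\mathbb B$. Applying (LF$_k$) to the faces in order of dimension, we obtain a continuous $\psi:P\to X$ such that
$$\psi(\sigma)\subset S_\sigma\cap C^{\dim\sigma}\rho_0\mathbb B$$
for every face $\sigma$. The smallest face containing $p$ has $\sigma_i=\{l\mid p_{il}>0\}$. Hence Lemma 2.4 applies to $K_{il}:=\psi^{-1}(T_{il})$, and gives a point of $\bigcap_{i,l}T_{il}\cap\rho\mathbb B$. Thus the extension is $(C^{-k}\alpha,\varepsilon)$-regular. □

Positivity of $\hat\theta_k$ and property (LF$_k$) are unaffected by equivalent renorming. We obtain the following characterizations.

**Corollary 5.1.1** *Let $X$ be superreflexive and $k\ge1$. Then $\hat\theta_k[\mathbf\Omega](\bar x)>0$ if and only if $\mathbf\Omega$ is uniformly regular and satisfies* (LF$_k$) *at $\bar x$.*

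**Corollary 5.1.2** *Let $\Omega$ be a closed subset of a superreflexive space, $\bar x\in\Omega$ and $m\ge2$. Then $m$ copies of $\Omega$ are uniformly regular at $\bar x$ if and only if $\{\Omega\}$ satisfies* (LF$_{m-1}$) *at $\bar x$. In that case, $\Omega$ is locally $(m-2)$-connected near $\bar x$.*

The order of connectedness cannot be improved.

**Example 5.2** Let $m\ge2$ and let $T$ be an open simplex in $\mathbb R^m$. By Vitali's covering theorem, there are positively homothetic copies $T_n$ of $T$, of diameter at most $1$ and with pairwise disjoint closures, such that the closed set $\Omega:=\mathbb R^m\setminus\bigcup_nT_n$ has measure zero.

An open ball disjoint from $\Omega$ lies in a single $T_n$. Hence every proximal normal to $\Omega$ lies on one of the $m+1$ rays spanned by the inner facet normals of $T$. The same holds for Fréchet normals, which are limits of proximal normals [19, Exercise 6.18]. Any $m$ of these directions are linearly independent. By Theorem 2.1, $m$ copies of $\Omega$ are uniformly regular at every point of $\Omega$. Thus $\Omega$ is locally $(m-2)$-connected.

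An open ball of radius $\rho$ centred in $\Omega$ meets infinitely many $T_n$. Otherwise, finitely many disjoint closed simplices would cover it, and it would lie in one $T_n$. By comparing volumes, only finitely many of the simplices meeting it have diameter greater than $\rho$. Hence every neighbourhood of a point of $\Omega$ contains some $\partial T_n$. This sphere is not contractible in $\Omega$. Thus $\Omega$ is locally $(m-1)$-connected at none of its points.

Without smoothness, Lemma 2.2 is unavailable. A different argument still gives connectedness if more repetitions are allowed.

**Theorem 5.3** *Let $X$ be any Banach space and $k\ge1$. If the collection obtained by listing every $\Omega_i$ exactly $2^k$ times is uniformly regular at $\bar x$, then $\mathbf\Omega$ satisfies* (LF$_k$) *at $\bar x$.*

*Proof* An *$N$-system* on $P$ is a system of the form (1) in which each $\Omega_i$ may occur up to $N$ times, each occurrence having its own family of maps. Consider the following statement.

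$A(j,N)$: There are $c,\delta>0$ with this property. Let an $N$-system with maps into $B_\delta(\bar x)$ be given on a compact polyhedron $P$ of dimension at most $j$. Let $P_0$ be a possibly empty subpolyhedron on which $r(\cdot,0)=0$. Then there is a continuous $v:P\to X$, vanishing on $P_0$, such that $r(p,v(p))=0$ and $\|v(p)\|\le c\max_Pr(\cdot,0)$ for all $p$.

Since $\bar x\in\Omega_i$, such a system automatically satisfies $r(\cdot,0)\le\delta$.

Let $(\alpha,\varepsilon)$ be the regularity constants in the assumption. For finite $P$, treat each $p$ with $r(p,0)>0$ separately. For each occurrence of $\Omega_i$, choose a map $f$ in its family and $\omega\in\Omega_i$ with $\|f(p)-\omega\|<2r(p,0)$. Apply Definition 2.1 with translations $f(p)-\omega$ and $\rho=2r(p,0)/\alpha$. For small $\delta$, this proves $A(0,2^k)$ with $c=2/\alpha$.

We show that $A(j,2N)$, with constants $c,\delta$, implies $A(j+1,N)$. Put
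$$c_1:=2c+c(2c+1),\qquad\delta':=\delta/(1+5c+3c_1),$$
and fix an integer $M\ge2(c_1+2)$. Consider an $N$-system with maps into $B_{\delta'}(\bar x)$ on a compact polyhedron $P$ of dimension at most $j+1$, and let $P_0$ be as above. We may assume that $R:=\max_Pr(\cdot,0)>0$. We first construct a continuous $w$, vanishing on $P_0$, such that
$$\|w(p)\|\le(c+c_1)R,\qquad r(p,w(p))\le R/2\qquad(p\in P).\tag{9}$$

Triangulate $P$ so that $P_0$ is a subcomplex and every map of the system has oscillation at most $R/M$ on each simplex. On the $j$-skeleton, $A(j,2N)$ gives a $w$ with $r(p,w(p))=0$ and $\|w\|\le cR$, vanishing at the points of $P_0$. Set $w:=0$ on the rest of $P_0$.

Let $\sigma$ be a remaining $(j+1)$-simplex, and fix $b\in\sigma$. Then $r(b,w(p))\le R/M$ for $p\in\partial\sigma$. Regard $\partial\sigma$ as two copies of $D^j$ glued along their boundaries. The restriction of $w$ becomes a pair of maps $w_0^\pm:D^j\to X$. Their difference $Z:=w_0^+-w_0^-$ vanishes on $\partial D^j$ and satisfies $\|Z\|\le2cR$.

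Given $w_n^\pm$ with $n<M$, form a $2N$-system on $D^j$ by replacing each family $F$ with the two families
$$\{f(b)+w_n^+-Z/M\mid f\in F\}\quad\text{and}\quad\{f(b)+w_n^-\mid f\in F\}.$$
Its residual at $0$ is at most $(2c+1)R/M$. Let $z_n$ be its solution given by $A(j,2N)$, and put
$$w_{n+1}^+:=w_n^+-Z/M+z_n,\qquad w_{n+1}^-:=w_n^-+z_n.$$
Then
$$r(b,w_{n+1}^\pm)=0,\qquad\|w_{n+1}^\pm-w_n^\pm\|\le\frac{c_1R}M,\qquad w_{n+1}^+-w_{n+1}^-=\Big(1-\frac{n+1}M\Big)Z.$$
Each pair $w_n^\pm$ therefore defines a map $w_n:\partial\sigma\to X$. Since $w_M^+=w_M^-$, the last map factors through $D^j$ and is null-homotopic in its own image. The linear homotopies between consecutive $w_n$, followed by this contraction, extend $w$ to $\sigma$. The extension satisfies $\|w\|\le(c+c_1)R$ and
$$r(p,w(p))\le r(b,w(p))+R/M\le(c_1+2)R/M\le R/2.$$
This proves (9).

Replace each $f$ by $f+w$ and repeat. The residual bound is halved at each stage. The corrections therefore sum uniformly to a continuous solution that vanishes on $P_0$ and has norm at most $2(c+c_1)R$. Since $R\le\delta'$, all maps used in the construction take values within
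$$\delta'+2(c+c_1)R+(3c+c_1)R\le\delta$$
of $\bar x$. This justifies every application of $A(j,2N)$ and proves $A(j+1,N)$.

By induction, $A(k,1)$ holds with some constants $c,\delta$. Apply it to the system (8), with $P=D^j$ and $P_0=\partial D^j$. This gives (LF$_k$) with $C=1+c$ and radius $\delta/2$. □

**Corollary 5.3.1** *Let $X$ be any Banach space and $I$ be finite. Then $\hat\theta_k[\mathbf\Omega](\bar x)>0$ for all $k$ if and only if $\mathbf\Omega$ is uniformly regular and satisfies* (LF$_k$) *at $\bar x$ for all $k\ge1$.*

*Proof* Listing every set $2^k$ times gives an $|I|(2^k-1)$-extension. Apply Theorems 5.3 and 5.1(ii). □

## 6 Concluding Remarks

In uniformly smooth spaces, regularity with $k$ repetitions is equivalent, with the same constant, to continuous solvability of the systems (1) over $k$-dimensional parameter spaces. This gives a topological meaning to the size restrictions on subcollections introduced in [6]. The results concern finite intersections, with constants uniform over the subcollections. We make no assertion about the intersection of an entire infinite collection.

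Two questions are left open. The first is whether $k$ additional copies suffice for (LF$_k$) outside superreflexive spaces, where Theorem 5.3 uses $2^k$ copies of each set. The second is whether Lipschitz spheres in Theorem 5.1(i) have Lipschitz fillings with proportional Lipschitz constants.
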